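# The Cost of Reusing Policies in Reinforcement Learning with Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) problem with convex constraints can be solved to accuracy $\epsilon$ with $O(1/\epsilon^2)$ calls to a scalar RL algorithm. When many such problems arise in one environment, one would like to stop training and answer from the policies already learned. We determine how much training this takes. If every problem in a stream can be solved by mixing the members of an unknown library of $k\ge2$ policies, then $k^{O(1/\epsilon)}$ calls suffice for the whole stream. The bound does not depend on the length of the stream, the number of measurements, or the size of the environment. On arbitrary streams, our algorithm is competitive with the best library of size $k$. The exponent is optimal up to a constant factor, and it is one end of a tight trade-off: a library of about $k^{a}$ policies that matches the best library of $k$ costs $k^{\Theta(1/(a\epsilon^2))}$ calls. If accuracy is measured separately in each of $d$ coordinates, rather than in the Euclidean norm, the cost of a stream becomes $k^{\Theta(\log d/\epsilon)}$.

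## 1 Introduction

Constraints in reinforcement learning are seldom specified only once. Designers adjust safety thresholds, users differ in their requirements, and optimization under constraints is often carried out as a series of feasibility problems. The environment stays the same, so the policies trained for one specification ought to help with the next.

Miryoosefi et al. (2019) showed how to handle one specification. Their algorithm, ApproPO, finds a mixed policy whose expected measurements are within $\epsilon$ of a convex target set, using $O(1/\epsilon^2)$ calls to any scalar RL algorithm. Because these calls dominate the cost, they also proposed keeping a *cache* of trained policies and sharing it between problems. They gave no guarantee for the cache.

We ask what a cache can achieve. Our benchmark is a library of $k$ policies chosen with full knowledge of the environment and of all future targets. Storing past solutions does not compete with this benchmark, even for $k=1$ (§2). We develop an algorithm, Depot, that does (§3). It trains policies on rewards built from many past failures at once. Lower bounds show that its cost is optimal up to the constant in the exponent (§4).

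Later work on convex constraints has mostly studied a single problem (Brantley et al., 2020; Yu et al., 2021; Zahavy et al., 2021). Reward-free and multi-reward methods share *samples* between problems, but rely on a tabular or linear model (Miryoosefi and Jin, 2022; Chen and Zhang, 2026). Braun et al. (2017) cache oracle answers within a run of a conditional gradient method. Multi-objective RL builds libraries that cover all linear rewards (Roijers et al., 2015; Alegre et al., 2022), and such libraries can be exponentially large in the dimension.

Three lines of work compare with the best small set of solutions, as we do. Daskalakis et al. (2016) count oracle calls for two objectives. Blum et al. (2016) obtain dimension-free bounds when all candidate points are listed explicitly. Segmentation problems (Kleinberg et al., 2004) ask for $k$ solutions that serve a given collection of linear objectives. We know of no earlier bound on the oracle calls for a stream of targets that is independent of both its length and the dimension.

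Our main tool is a family of random filters. The idea comes from Rothvoss's (2014) proof of a theorem of Lovett (2016), where an intersection of about $1/\epsilon$ random half-spaces separates inner products that differ by $\epsilon$. Unbalanced filters produce related trade-offs in nearest-neighbor search (Andoni et al., 2017). We combine the filters with the conic lifting of Abernethy et al. (2011) and with approximate projections computed from a linear oracle, as in Garber and Kretzu (2022).

The contributions are: (1) an algorithm that competes with every library of size $k$ at a one-time cost of $k^{O(1/\epsilon)}$ calls; (2) a version for arbitrary convex Lipschitz losses that trades training cost against the size of the learned library; and (3) matching lower bounds, including one showing that the maximum norm has quasi-polynomial cost.

## 2 Setup and preliminaries: Defining the reuse problem

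We work in a Markov decision process (MDP) that emits a measurement $\mathbf z_i\in\mathbb R^d$ at each step. A policy $\pi$ from a finite class $\Pi$ has the normalized *long-term measurement*
$$\bar{\mathbf z}(\pi)=(1-\gamma)\,\mathbb E\Big[\sum_{i\ge0}\gamma^i\mathbf z_i\;\Big|\;\pi\Big].$$
A *mixed policy* $\mu$ draws a policy at the start of the episode, so $\bar{\mathbf z}(\mu)=\mathbb E_{\pi\sim\mu}\bar{\mathbf z}(\pi)$.

Distances use a norm $\|\cdot\|$, either the Euclidean norm or the maximum norm. Its dual is $\|\cdot\|_*$, and all measurements lie in its unit ball $\mathcal B$. We always write $|\cdot|$ for the Euclidean norm. The Euclidean radius of $\mathcal B$ is $D$, which equals $1$ or $\sqrt d$.

The MDP is accessed through two oracles of Miryoosefi et al. (2019). We write the first with an explicit threshold.

- **Positive-response oracle.** Given $\lambda$ with $\|\lambda\|_*=1$ and a number $\theta$, it returns a policy $\pi$. If some policy has $\lambda\cdot\bar{\mathbf z}\ge\theta$, then $\lambda\cdot\bar{\mathbf z}(\pi)\ge\theta-\epsilon_0$.
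- **Estimation oracle.** Given $\pi$, it returns $\hat{\mathbf z}$ with $\|\hat{\mathbf z}-\bar{\mathbf z}(\pi)\|\le\epsilon_1$.

A *call* on the half-space $\{x:\lambda\cdot x\ge\theta\}$ runs both oracles. It *succeeds* if the ball $\hat{\mathbf z}+(\epsilon_0+\epsilon_1)\mathcal B$ meets the half-space. If it fails, no mixed policy has its long-term measurement there. We allow any normal $\lambda$ by rescaling. For $\lambda=0$, a call on $\mathbb R^d$ succeeds with an arbitrary policy, and a call on the empty set fails.

A *cache* is a finite set of policies with their estimates. Its *hull* is
$$V=\operatorname{conv}\{\text{cached estimates}\}+(\epsilon_0+\epsilon_1)\mathcal B .$$
Each point of $V$ is within $\bar\epsilon=\epsilon_0+2\epsilon_1$ of the long-term measurement of a known mixture of cached policies. We assume $\bar\epsilon\le1$, so that $V\subseteq2\mathcal B$.

**Reuse problem.** Nonempty compact convex targets $\mathcal C_1,\dots,\mathcal C_n\subseteq\mathcal B$ arrive one at a time and may depend on the past. For each target, either return $\mu$ with $\operatorname{dist}(\bar{\mathbf z}(\mu),\mathcal C_t)\le\epsilon+\bar\epsilon$, or correctly report that the target is infeasible.

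A *library* $L$ is a finite set of mixed policies. We write $\operatorname{Exc}(L)$ for the number of *exceptions*, that is, targets that contain the long-term measurement of no mixture of members of $L$.

A single target can be answered by the method behind ApproPO. The version we use, Solve, is recalled in Appendix A. It makes at most $m$ calls, where $m=O(\epsilon^{-2})$ in the Euclidean norm and $m=O(\epsilon^{-2}\log 2d)$ in the maximum norm.

Storing the answers to past targets is not enough. Take orthonormal vectors $e_0,\dots,e_n$, and policies with long-term measurements $e_0$ and $v_t=(e_0+e_t)/\sqrt2$ for $t=1,\dots,n$. Let $\mathcal C_t=\{x\in\mathcal B:v_t\cdot x\ge1/\sqrt2\}$. The single policy $e_0$ meets every target. But the optimal policy for the reward $v_t\cdot\mathbf z$ is $v_t$, and $v_s\cdot v_t=1/2$ for $s\ne t$. With exact oracles and $\epsilon<0.2$, a cache of these optimal policies never answers a new target.

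## 3 Approach, algorithm, and analysis

Suppose a target $\mathcal C$ is at distance at least $\rho>0$ from a compact convex set $X$. (The distance to the empty set is infinite.) By separation, there is $\lambda$ with $\|\lambda\|_*=1$ such that
$$\theta:=\min_{x\in\mathcal C}\lambda\cdot x\in[-1,1]\qquad\text{and}\qquad \lambda\cdot x\le\theta-\rho\ \text{ for all }x\in X.\tag{1}$$
From now on, a *pair* $(\lambda,\theta)$ has $\|\lambda\|_*=1$ and $\theta\in[-1,1]$. A library $L$ *covers* the pair if one of its members has $\lambda\cdot\bar{\mathbf z}\ge\theta$. If some mixture of $L$ meets $\mathcal C$, then $L$ covers the pair in Eq. (1).

Thus, when the cache fails on a target that $L$ meets, we learn a linear inequality satisfied by some member of $L$. If we knew which member, we could run $k$ separate online learners. We do not, and guessing the assignment is a nonconvex problem.

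We avoid the assignment by keeping many learners, called *slots*, and giving each a nonnegative share of every inequality. In the analysis, the members of $L$ are also spread over the slots. The shares are chosen so that an inequality overlaps much more with a member that satisfies it than with one that violates it by $\epsilon$. One gradient descent argument, summed over the slots, then applies.

Throughout this section, fix $k\ge1$, $\epsilon\in(0,1]$ and $\delta\in(0,1/10]$. In the Euclidean case, also fix a trade-off parameter $a\in[1,1/\epsilon]$. All implied constants are absolute.

### 3.1 Sharing constraints using filters

The following lemma provides the shares (see Appendix B for the proof).

**Lemma 3.1.** *There are $W,W'\ge1$ with the following property. For every $M$, there are $N$ and an online rule that assigns shares $\psi_1,\dots,\psi_N\in[0,W]$ to each pair in a sequence of at most $M$ pairs. For every such sequence and every $g\in\mathcal B$, there are $\phi_1(g),\dots,\phi_N(g)\in[0,W']$, with average at most $2$, such that each pair in the sequence satisfies*
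$$\frac1N\sum_{j=1}^N\psi_j\,\phi_j(g)\,(\lambda\cdot g-\theta+\epsilon)\ \ge\ \mathbf 1\{\lambda\cdot g\ge\theta\}-\frac\delta k.\tag{2}$$
*In the Euclidean norm, $W=(k/\delta)^{O(a)}/\epsilon$ and $W'=(k/\delta)^{O(1/(a\epsilon^2))}$. In the maximum norm, $W=(k/\delta)^{O(\log(2d)/\epsilon)}$ and $W'=1$. In both cases, $N\le(MWW'k/\delta)^{O(1)}$.*

The numbers $\phi_j(g)$ appear only in the analysis and may depend on the whole sequence. We set
$$\nu=\frac{\delta}{4kW},\quad \eta=\frac{\delta}{16W^2},\quad \tau=\frac{\eta\delta}{4k},\quad R=\frac{(kW'D)^2}{\eta},\quad M=\Big\lceil\frac R\delta\Big\rceil,\quad Q=N\Big\lceil\frac{6D^2}{\tau^2}\Big\rceil .$$

Each slot $f_j$ is a point of the closed convex cone
$$\tilde V=\{w\,(x,1):w\ge0,\ x\in V\}\cup\{0\}.$$
We write a nonzero slot as $f_j=w_j(x_j,1)$, and call $w_j$ its *weight* and $x_j$ its *position*. Zero slots have weight zero. A pair is a *request* if
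$$\sum_j w_j\,\mathbf 1\{\lambda\cdot x_j>\theta-\epsilon\}\ \le\ \nu\sum_jw_j.\tag{3}$$

**Algorithm 1: Update$(\lambda,\theta)$**

1. Obtain the shares $\psi_1,\dots,\psi_N$ from Lemma 3.1.
2. For $j=1,\dots,N$:
   1. Let $u_j=\big(\psi_j\lambda,\ \psi_j(\epsilon-\theta)-\delta/k\big)$ and $y=f_j+\eta u_j$.
   2. Let $q$ be the Euclidean projection of $y$ onto $\tilde V$.
   3. Make a call on $\{x:(y-q)\cdot(x,1)\ge\tau\}$.
   4. If it succeeds, cache the policy and return to step 2.2. Otherwise set $f_j\leftarrow q$.

The next lemma says that, after a bounded amount of learning, no small library covers more than a small fraction of the requests (see Appendix C).

**Lemma 3.2.** *Each update makes at most $Q$ calls. Start with all slots at zero and apply Update to at most $M$ pairs, each of which is a request when it arrives. Then every library $L$ of size at most $k$ satisfies*
$$\sum_{\text{updates}}\big(\mathbf 1\{L\text{ covers the pair}\}-4\delta\big)\le R .$$

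### 3.2 Algorithm and main result

Depot answers from the cache when it can and runs Solve otherwise. Updates are expensive, so it performs them on a small random fraction of its failures. In the Euclidean case it uses $a=1/\epsilon$.

**Algorithm 2: Depot**

1. Start with an empty cache and all slots at zero.
2. For each target $\mathcal C_t$:
   1. **Hit.** If $\operatorname{dist}(V,\mathcal C_t)\le\epsilon$, return the mixture for a point of $V$ closest to $\mathcal C_t$.
   2. **Miss.** Otherwise, answer with Solve$(\mathcal C_t)$. Take $(\lambda,\theta)$ from Eq. (1) with $X=V$ and $\rho=\epsilon$. With probability $1/Q$, run Update$(\lambda,\theta)$.
   3. After every $M$-th update, empty the cache, zero the slots, and restart the rule of Lemma 3.1.

**Theorem 3.3.** *There is a number $\Gamma$, equal to $(k/\delta)^{O(1/\epsilon)}$ in the Euclidean norm and to $(k/\delta)^{O(\log(2d)/\epsilon)}$ in the maximum norm, for which the following hold.*

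*(a) Depot answers every target correctly and caches at most $\Gamma$ policies. For every fixed library $L$ of size at most $k$ and every $n$,*
$$\mathbb E[\text{misses}]\le(1+10\delta)\,\mathbb E[\operatorname{Exc}(L)]+\Gamma,\qquad \mathbb E[\text{calls}]\le(m+1)\,\mathbb E[\text{misses}].$$

*(b) Suppose Depot updates on every miss. Then it makes at most $\Gamma$ calls in total on every run in which some library of size at most $k$ has no exceptions.*

The proof is in Appendix D. An agent that was given $L$ could run Solve on its exceptions, at a cost of up to $m\operatorname{Exc}(L)$ calls. Depot nearly matches this bound, with an extra term that does not grow with $n$. The oracle errors enter only through $\bar\epsilon=\epsilon_0+2\epsilon_1$, as they do for a single target.

### 3.3 Removing the thresholds and shrinking the library

A target tells the learner what performance is required. In distance minimization or reward maximization there is no such threshold. We may also want to finish training before any task arrives, and to deploy a small library. The same updates achieve all three goals.

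Let a task be a convex $1$-Lipschitz loss $\ell:\mathbb R^d\to\mathbb R$, drawn from a distribution that we can sample. Examples are $\ell(x)=\operatorname{dist}(x,\mathcal C)$ and $\ell(x)=-\lambda\cdot x$. In each round we select a shortlist of slot positions, draw a loss, and update on the set of points that improve on the shortlist by $2\epsilon$. Appendix E gives the details.

**Theorem 3.4.** *Consider the Euclidean norm and any $a\in[1,1/\epsilon]$. Using $(k/\delta)^{O(1/(a\epsilon^2))}$ calls and sampled losses, one can construct a library $\hat L$ of at most $(k/\delta)^{O(a)}\epsilon^{-4}$ mixed policies with the following property. Given a new loss $\ell$, a mixture $\mu$ of $\hat L$ is selected without further calls. For every library $L$ of size at most $k$, with probability at least $1-5\delta$ over the training and $\ell$,*
$$\ell(\bar{\mathbf z}(\mu))\le\min_{\mu'\in\Delta(L)}\ell(\bar{\mathbf z}(\mu'))+2\epsilon+\bar\epsilon ,$$
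*where $\Delta(L)$ is the set of mixtures of $L$.*

Take $\delta$ constant and $k\ge2$. The choice $a=1$ gives a library of size polynomial in $k$ and $1/\epsilon$ after $k^{O(1/\epsilon^2)}$ calls. The choice $a=1/\epsilon$ reduces the number of calls to $k^{O(1/\epsilon)}$.

### 3.4 Implementation

Apart from calls, the algorithms solve convex programs involving the current task and the cache. We treat these as solved exactly. The projection in Algorithm 1 is a second-order cone program of size polynomial in $d$ and the cache size.

The Euclidean filters are specified by a list of Gaussian vectors. A random list is valid with probability at least $1-e^{-M}$, and a valid list works for every MDP and every stream.

Depot need not know $k$. Keep a copy of the cache and slots for each $k=2^i$, $i\ge1$, created when first used. On a miss, update copy $i$ with probability $1/(2i^2Q_i)$, and test for hits against the union of the caches. A miss then gives a request for every copy. The proof in Appendix D yields the two inequalities of Theorem 3.3(a) for all $k$ at once, though without the storage bound.

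## 4 Lower bounds

Our lower bounds allow a stronger oracle. Given *any* reward function of the measurement, linear or not, it returns an optimal policy and its exact long-term measurement. A possibly randomized algorithm is *black-box* if it accesses the MDP only through this oracle and outputs only mixtures of policies that the oracle has returned.

**Theorem 4.1.** *There are constants $c,\epsilon_*,k_0>0$ such that the following hold for all $\epsilon\le\epsilon_*$, all $k\ge k_0$, and every black-box algorithm.*

*(a) Consider the Euclidean norm and $a\in[1,1/\epsilon]$. Suppose the algorithm makes at most $k^{c/(a\epsilon^2)}$ calls and outputs at most $k^a$ mixed policies. Then there are an MDP, a library $L$ of size $k$, and a distribution of linear losses such that, with probability at least $3/4$, every mixture of the output is more than $\epsilon$ worse on a new loss than the best member of $L$.*

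*(b) Consider the Euclidean norm and $k\ge\epsilon^{-2}$. There are an MDP, a library $L$ of size $k$, and targets with $\operatorname{Exc}(L)=0$ such that, with probability at least $3/4$, the algorithm answers some target incorrectly or makes more than $k^{c/\epsilon}$ calls. This holds even if it sees all targets in advance.*

*(c) In the maximum norm, part (b) holds with $k^{c\ln d/\epsilon}$ calls, provided that $k\ge(\ln d/\epsilon)^2$ and $d\ge(\ln k/\epsilon^2)^2$.*

The proof is in Appendix F. The MDP has one state and each task is a single linear constraint or loss. In (a) and (b), the dimension is only $O(\log k/\epsilon^2)$.

The construction hides $k$ broadly useful policies among many specialized ones. For any given reward, some specialized policy is almost certainly at least as good as all the hidden ones, so the oracle does not reveal them. Yet each specialized policy helps with very few tasks.

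## 5 Conclusion

A scalar RL oracle is enough to serve an unlimited stream of convex constraints at bounded cost, provided that a small library could serve it. That cost is $k^{\Theta(1/\epsilon)}$ calls in the Euclidean norm and $k^{\Theta(\log d/\epsilon)}$ in the maximum norm, in the parameter ranges of Theorem 4.1. Smaller libraries require more training, at the rate given by Theorems 3.4 and 4.1(a).

We have not matched the constants in the exponents, and ours are too large for the algorithm to be practical as stated. The cost of streams without exceptions remains open when $k$ is small compared with $1/\epsilon$. Our lower bounds do not apply to methods that exploit the internal structure of the MDP.

# Supplementary material

## A Standard tools

**The procedure Solve.** This is the argument of Miryoosefi et al. (2019), written without cones. An online learner picks $\lambda_i$ in the dual unit ball, for $i=1,\dots,m$. Let $y_i$ minimize $\lambda_i\cdot y$ over $\mathcal C$, and make a call on $\{x:\lambda_i\cdot x\ge\lambda_i\cdot y_i\}$.

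This half-space contains $\mathcal C$, so a failure proves infeasibility. A success gives a point $x_i$ with $\lambda_i\cdot(y_i-x_i)\le0$ that lies within $\bar\epsilon$ of the long-term measurement of the returned policy. Give the learner the gain $\lambda\mapsto\lambda\cdot(y_i-x_i)$, where $\|y_i-x_i\|\le3$. The averages then satisfy
$$\|\bar y-\bar x\|=\max_{\|\lambda\|_*\le1}\lambda\cdot(\bar y-\bar x)\le\mathrm{Regret}_m/m .$$
The regret is $O(\sqrt m)$ for gradient descent (Zinkevich, 2003), and $O(\sqrt{m\log2d})$ for multiplicative weights on the vertices of the $\ell_1$ ball (Freund and Schapire, 1999). Since $\bar y\in\mathcal C$, the uniform mixture of the returned policies is a correct answer for the stated $m$.

**Lemma A.1.** *If $p\in[1/3,2/3]$, $0<h\le1/6$ and $h^2T\ge1/2$, then*
$$\Pr[\mathrm{Bin}(T,p)\ge T(p+h)]\ge\tfrac14e^{-18h^2T}.$$

*Proof.* Under the parameter $p+2h$, the event has probability at least $1-1/(4h^2T)\ge1/2$, by Chebyshev's inequality. Under $p$, the likelihood ratio has second moment
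$$\Big(1+\frac{4h^2}{p(1-p)}\Big)^T\le e^{18h^2T}.$$
The Cauchy–Schwarz inequality gives the claim. ∎

## B Proof of Lemma 3.1

Let $A=\epsilon^{-1}\ln(2k/\delta)$ and fix $\theta$. Suppose $K:[-1,1]\to[0,\infty)$ is nondecreasing, $K(\theta)>0$, and
$$K(t)\le K(\theta)e^{-A(\theta-t)}\quad\text{for }t\le\theta.\tag{4}$$
Then, for all $t\in[-1,1]$,
$$\frac{K(t)}{\epsilon K(\theta)}\,(t-\theta+\epsilon)\ \ge\ \mathbf 1\{t\ge\theta\}-\frac{\delta}{2k}.\tag{5}$$
Indeed, the left side is at least $1$ for $t\ge\theta$, and it is nonnegative for $t\ge\theta-\epsilon$. For $t=\theta-\epsilon-x$ with $x>0$, it is at least $-(x/\epsilon)e^{-Ax}e^{-A\epsilon}$. This is at least $-\delta/(2k)$, because $xe^{-Ax}\le1/A\le\epsilon$.

It remains to express such a $K(\lambda\cdot g)$ as an average of products of nonnegative factors.

**Maximum norm.** Let $T=\lceil3A\rceil$ and $K(t)=((2+t)/3)^T$. Its logarithmic derivative is at least $T/3$, so Eq. (4) holds. Index the $N=(2d)^T$ slots by sequences $j=((i_l,\sigma_l))_{l\le T}$ of coordinates and signs, and put
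$$\psi_j=\frac{N}{\epsilon K(\theta)}\prod_l(\sigma_l\lambda_{i_l})_+,\qquad \phi_j(g)=\prod_l\frac{2+\sigma_lg_{i_l}}3 .$$
Since $\|\lambda\|_1=1$, we have $\sum_{i,\sigma}(\sigma\lambda_i)_+(2+\sigma g_i)=2+\lambda\cdot g$. Hence
$$\frac1N\sum_j\psi_j\phi_j(g)=\frac{K(\lambda\cdot g)}{\epsilon K(\theta)}.$$
Eq. (5) gives the lemma with $W=(6d)^T/\epsilon$ and $W'=1$.

**Euclidean norm.** We first remove the dimension. Let $E$ be the span of the vectors $\lambda$ in the sequence. The Gram–Schmidt process gives a linear isometry $\iota:E\to\mathbb R^M$ for which $\iota\lambda$ is known when $\lambda$ arrives. With $P_E$ the orthogonal projection onto $E$, define unit vectors in $\mathbb R^{M+1}$ by
$$\hat\lambda=(\iota\lambda,0),\qquad \hat g=\Big(\tfrac12\iota P_Eg,\ \sqrt{1-|P_Eg|^2/4}\Big).$$
Then $\hat\lambda\cdot\hat g=\lambda\cdot g/2$. For a standard Gaussian vector $G$,
$$\Pr[G\cdot\hat\lambda\ge0\mid G\cdot\hat g\ge0]=p(\lambda\cdot g),\qquad p(t)=\frac12+\frac{\arcsin(t/2)}{\pi}.$$
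On $[-1,1]$, we have $p\in[1/3,2/3]$ and $p'\ge1/(2\pi)$.

Let $h=a\epsilon/6$ and $T=\lceil2A/h\rceil$, and define
$$K(t)=\Pr\big[\mathrm{Bin}(T,p(t))\ge T(p(\theta)+h)\big].$$
This function is nondecreasing. For an integer $i\ge T(p(\theta)+h)$ and $0<p\le p(\theta)$,
$$\frac{d}{dp}\ln\big(p^i(1-p)^{T-i}\big)=\frac{i-Tp}{p(1-p)}\ge4hT .$$
Since $4hT/(2\pi)\ge A$, integrating and summing over $i$ gives Eq. (4).

Moreover, $h^2T\ge\frac a3\ln(2k/\delta)\ge\frac12$ and $h^2T\le\frac a3\ln(2k/\delta)+\frac1{36}$. So Lemma A.1 gives
$$\frac1{\epsilon K(\theta)}\le W:=\frac{7(2k/\delta)^{6a}}{\epsilon}.$$

Give slot $j$ independent standard Gaussian vectors $G_{j1},\dots,G_{jT}\in\mathbb R^{M+1}$, and put
$$\psi_j=\frac{\mathbf 1\big\{\#\{l:G_{jl}\cdot\hat\lambda\ge0\}\ge T(p(\theta)+h)\big\}}{\epsilon K(\theta)},\qquad \phi_j(g)=2^T\,\mathbf 1\{G_{jl}\cdot\hat g\ge0\ \text{ for all }l\}.$$
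Thus $W'=2^T$, which has the stated size. For fixed $\hat\lambda$, $\hat g$ and $\theta$,
$$\mathbb E[\phi_j(g)]=1,\qquad \mathbb E[\psi_j\phi_j(g)]=\frac{K(\lambda\cdot g)}{\epsilon K(\theta)}.$$

We need the averages over slots to approximate these expectations uniformly. For $x,y\in\mathbb R^{M+1}$ and $i\in\{0,\dots,T\}$, consider the event
$$\{G_l\cdot y\ge0\text{ for all }l\}\cap\big\{\#\{l:G_l\cdot x\ge0\}\ge i\big\}.$$
By Sauer's lemma, homogeneous half-spaces induce at most $(NT+1)^{M+1}$ patterns on $NT$ vectors. These events therefore induce at most $P=(T+1)(NT+1)^{2(M+1)}$ patterns on $N$ slots.

The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) states that all empirical frequencies are within $\xi$ of their probabilities, except with probability at most $8Pe^{-N\xi^2/32}$. Take $\xi=\delta/(6kWW')$. Then some $N=O(M\xi^{-2}\log(MT/\xi))$ makes the failure probability at most $e^{-M}$. Fix Gaussian vectors for which there is no failure.

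The case $i=0$ shows that the average of $\phi_j(g)$ is at most $1+W'\xi\le2$. Since $|\lambda\cdot g-\theta+\epsilon|\le3$, the left side of Eq. (2) is within $3WW'\xi=\delta/(2k)$ of the left side of Eq. (5) at $t=\lambda\cdot g$. This proves Eq. (2) for all sequences and all $g$ at once. ∎

## C Proof of Lemma 3.2

**Number of calls.** Consider one slot. Since $|\lambda|\le1$ and $|\epsilon-\theta|\le2$, we have $|u_j|\le\sqrt5\,W+1\le4W$, and so $|\eta u_j|^2\le\eta\delta\le1$. As $f_j\in\tilde V$, the squared distance from $y$ to $\tilde V$ is initially at most $1$.

A successful call adds to the cone a vector $v=(x,1)$ with $(y-q)\cdot v\ge\tau$ and $|v|^2\le5D^2$. The new cone contains $q+\tau v/|v|^2$, so the squared distance falls by at least $\tau^2/(5D^2)$. There are therefore at most $5D^2/\tau^2$ successes, followed by one failure. Summing over the slots gives at most $Q$ calls.

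**Progress.** Let $g_1,\dots,g_{k'}$, with $k'\le k$, be the long-term measurements of the members of $L$. Apply Lemma 3.1 to the realized sequence of pairs, and define
$$f_j^*=\sum_i\phi_j(g_i)\,(g_i,1),\qquad \Phi=\frac1N\sum_j|f_j-f_j^*|^2 .$$
Initially $\Phi\le2(kW'D)^2=2\eta R$.

Consider one update, and let $f_j$ denote the slots before it. We have $\lambda\cdot x_j-\theta+\epsilon\le4$, so Eq. (3) gives
$$\sum_jf_j\cdot u_j\le4W\sum_jw_j\mathbf 1\{\lambda\cdot x_j>\theta-\epsilon\}-\frac\delta k\sum_jw_j\le0.\tag{6}$$
Let $\chi$ indicate that $L$ covers the pair. Summing Eq. (2) over the $g_i$ and using $\frac1N\sum_j\phi_j(g_i)\le2$, we get
$$\frac1N\sum_jf_j^*\cdot u_j\ge(\chi-\delta)-2\delta=\chi-3\delta.\tag{7}$$

When the loop for slot $j$ ends, its last call has failed. Hence $(y-q)\cdot(g_i,1)<\tau$ for all $i$. Also $(y-q)\cdot q=0$, because $q$ is the projection of $y$ onto a cone. Therefore
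$$|q-f_j^*|^2=|y-f_j^*|^2-|y-q|^2+2(y-q)\cdot f_j^*\le|y-f_j^*|^2+2\tau\sum_i\phi_j(g_i).$$
Substitute $y=f_j+\eta u_j$, average over $j$, and apply Eqs. (6) and (7):
$$\Phi_{\rm new}\le\Phi-2\eta(\chi-3\delta)+\eta\delta+4k\tau=\Phi-2\eta(\chi-4\delta).$$
Summing over the updates and using $\Phi\ge0$ proves the lemma. ∎

## D Proof of Theorem 3.3

Hits are correct by the definition of $V$, and misses are answered by Solve. Only updates add policies to the cache, so it holds at most $MQ$ of them. A miss costs at most $m$ calls, plus at most $Q$ more with probability $1/Q$. This gives the bound on expected calls.

On a miss, every position $x_j\in V$ has $\lambda\cdot x_j\le\theta-\epsilon$, so the pair is a request. Let $\chi_t$ indicate that $L$ covers it. By Lemma 3.2, the sum of $\chi_t-5\delta$ over a complete block of $M$ updates is at most $R-\delta M\le0$. Over a final incomplete block it is at most $R$. So on every run,
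$$\sum_{\text{updates}}(\chi_t-5\delta)\le R.\tag{8}$$

The coin that decides whether to update is tossed after the pair is determined. Taking expectations in Eq. (8) therefore gives
$$\mathbb E\sum_{\text{misses}}(\chi_t-5\delta)\le RQ.$$
A miss with $\chi_t=0$ is an exception for $L$. Hence
$$(1-5\delta)\,\mathbb E[\text{misses}]\le\mathbb E[\operatorname{Exc}(L)]+RQ .$$
Part (a) follows because $1/(1-5\delta)\le1+10\delta\le2$.

In part (b), every miss is an update with $\chi_t=1$. Eq. (8) holds for all libraries simultaneously, so there are at most $2R$ misses and $2R(Q+m)$ calls.

We may take $\Gamma=\max\{MQ,\,2R(Q+m)\}$. By Lemma 3.1 and the definitions of the parameters, it has the stated size. ∎

## E Proof of Theorem 3.4

**Lemma E.1.** *In the Euclidean case, for any state of the slots, there is a set $P$ of at most $S=\lceil36/(\nu\epsilon)^2\rceil$ positions with the following property. Every pair with $\lambda\cdot x\le\theta-2\epsilon$ for all $x\in P$ is a request.*

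*Proof.* If all weights are zero, take $P=\emptyset$. Otherwise draw $S$ positions independently, in proportion to their weights. For each pair, let
$$F_{\lambda,\theta}(x)=\min\{1,\ (\lambda\cdot x-\theta+2\epsilon)_+/\epsilon\}.$$
Positions have norm at most $2$. So the affine functions inside the brackets have Rademacher complexity at most $(2+1)/\sqrt S$.

By symmetrization and contraction (Ledoux and Talagrand, 1991), the largest excess of the weighted mean of $F_{\lambda,\theta}$ over its sample mean has expectation at most $6/(\epsilon\sqrt S)\le\nu$. Let $P$ be a sample for which this excess is at most $\nu$.

For a pair as in the statement, the sample mean is zero, so the weighted mean is at most $\nu$. Since $F_{\lambda,\theta}(x)=1$ whenever $\lambda\cdot x>\theta-\epsilon$, Eq. (3) follows. ∎

Start with an empty cache and zero slots. In round $i=1,\dots,M$, take $P_i$ from Lemma E.1, draw a loss $\ell_i$, and let
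$$\mathcal C_i=\Big\{x\in\mathcal B:\ \ell_i(x)\le\min_{\operatorname{conv}P_i}\ell_i-2\epsilon\Big\},$$
where the minimum over the empty set is $+\infty$. If $\mathcal C_i$ is empty, do nothing. Otherwise, the Lipschitz property puts it at distance at least $2\epsilon$ from $\operatorname{conv}P_i$. Eq. (1) and Lemma E.1 then give a request, on which we run Update. The $M$ rounds use at most $MQ=(k/\delta)^{O(1/(a\epsilon^2))}$ calls.

Let $E_i$ be the event that some mixture of $L$ has its long-term measurement in $\mathcal C_i$. On $E_i$, an update occurs and $L$ covers its pair. By Lemma 3.2, at most $R+4\delta M\le5\delta M$ of these events occur.

Draw $I$ uniformly from $\{1,\dots,M\}$, and let $\hat L$ consist of the mixed policies associated with the positions in $P_I$. Its size is at most $S=(k/\delta)^{O(a)}\epsilon^{-4}$. Each $\ell_i$ is independent of $P_i$, so for a new loss $\ell$,
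$$\Pr\Big[\min_{\mu'\in\Delta(L)}\ell(\bar{\mathbf z}(\mu'))\le\min_{\operatorname{conv}P_I}\ell-2\epsilon\Big]=\frac1M\sum_i\Pr[E_i]\le5\delta .$$
Outside this event, $P_I$ is nonempty. Select the mixture corresponding to a minimizer of $\ell$ on $\operatorname{conv}P_I$. Its long-term measurement is within $\bar\epsilon$ of that minimizer, which gives the stated bound. ∎

## F Proof of Theorem 4.1

Throughout, $k_0$ is sufficiently large and $\epsilon_*$ is sufficiently small. Let $s=\lfloor\ln k/(72\epsilon^2)\rfloor$. In the Euclidean case, take $d=s$ and $b=1$. In the maximum norm, take $b=\lfloor d/s\rfloor$. A parameter $r>0$ is chosen below.

**The MDP.** There is one state, and the policies are the actions. Each action draws a point $x\in\{\pm1\}^d$. It emits $x/\sqrt d$ in the Euclidean case and $x$ in the maximum norm. There are two kinds of actions.

- For every $Y\subseteq\{\pm1\}^d$ containing at least $e^{-r}2^d$ points, an *ordinary* action draws $x$ uniformly from $Y$.
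- For $i=1,\dots,k$, a *hidden* action always draws $g_i$. The points $g_i$ are independent and uniform on $\{\pm1\}^d$.

The hidden actions form $L$. The oracle breaks ties in a fixed order that puts ordinary actions first.

**The tasks.** Fix $s$ disjoint blocks of $b$ coordinates. Form $\sigma\in\{-1,0,1\}^d$ by choosing, independently in each block, one uniform coordinate and a uniform sign. Let $\lambda=\sigma/\|\sigma\|_*$. In both norms, a policy whose draws have mean $y$ satisfies $\lambda\cdot\bar{\mathbf z}=\sigma\cdot y/s$. The associated loss is $-\lambda\cdot\mathbf z$, and the associated target is $\{\mathbf z\in\mathcal B:\lambda\cdot\mathbf z\ge2\epsilon\}$. Tasks are drawn independently of each other and of the $g_i$.

We use three facts.

*Fact 1: the library meets a given target except with probability $\exp(-k^{3/4}/4)$.* For fixed $\sigma$, Lemma A.1 with $p=1/2$, $h=\epsilon$ and $T=s$ gives
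$$\Pr[\sigma\cdot g_i\ge2\epsilon s]\ge k^{-1/4}/4.$$
These $k$ events are independent.

*Fact 2: the first $q$ calls return a hidden action with probability at most $qke^{-r}$.* Run the algorithm on the MDP without hidden actions. This run is independent of the $g_i$, and it agrees with the true run until a hidden action is returned.

For a given reward, one ordinary action is uniform on the $\lceil e^{-r}2^d\rceil$ points of highest reward. Fewer than $e^{-r}2^d$ points have reward strictly above the mean reward of this action. A union bound over calls and hidden actions gives the claim.

*Fact 3: the mean $y$ of any mixture of ordinary actions satisfies $|y|^2\le2r$.* By convexity, it suffices to consider one action. Let $x'$ be uniform on the cube. By Jensen's inequality,
$$|y|^2=\mathbb E_{x\sim Y}[y\cdot x]\le\ln\big(e^r\,\mathbb E\,e^{y\cdot x'}\big)\le r+|y|^2/2 .$$

**Part (a).** Take $r=\epsilon^2s^2/(8a\ln k)$. Then $r=\Omega(\ln k/(a\epsilon^2))$, and $r\ge8\ln k$ because $a\le1/\epsilon$. By Fact 2, an algorithm with at most $e^{r/2}$ calls sees a hidden action with probability at most $k^{-3}$.

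If it sees none, Fact 3 applies to each of its outputs. For a new task, Hoeffding's inequality gives
$$\Pr[\sigma\cdot y\ge\epsilon s]\le\exp\big(-\epsilon^2s^2/(4r)\big)=k^{-2a}.$$
So, except with probability $1/k$, all of its at most $k^a$ outputs and all their mixtures have $\lambda\cdot\bar{\mathbf z}<\epsilon$. By Fact 1, some member of $L$ has $\lambda\cdot\bar{\mathbf z}\ge2\epsilon$, except with probability $\exp(-k^{3/4}/4)$.

The three failure probabilities sum to less than $1/4$. Averaging over the $g_i$ yields a fixed MDP for which the claim holds.

**Parts (b) and (c).** Let $u=\ln(2b)$ and $r=u\epsilon s/6$, so that $r=\Theta(u\ln k/\epsilon)$. In (b), $u=\ln2$. In (c), the assumption on $d$ gives $\frac12\ln d\le u\le\ln d$. Draw $n=\lceil e^{r/2}\rceil$ targets, and let $J=\lceil d\ln(5/\epsilon)\rceil$.

The assumptions give $u/\epsilon\le\sqrt k$. They also give $J\le k^2$ in (b) and $J\le dk$ in (c). Consequently,
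$$\ln n\le\sqrt k\ln k,\qquad r\ge8\ln k,\qquad J\le e^{r/4}.$$

Fix $y\in[-1,1]^d$ with $|y|^2\le2r$. The power series of $\cosh$ gives
$$\cosh(uy_i)-1\le y_i^2(\cosh u-1)\le b\,y_i^2 .$$
Multiplying over the blocks, $\mathbb E\,e^{u\sigma\cdot y}\le e^{|y|^2}\le e^{2r}$. Hence
$$\Pr[\sigma\cdot y\ge\epsilon s/2]\le e^{2r-u\epsilon s/2}=e^{-r}.\tag{9}$$

Say that an action with mean $y$ *helps* a target if $\sigma\cdot y\ge\epsilon s$. A mixture within $\epsilon$ of the target must include an action that helps it.

For an ordinary action, round each coordinate of $y$ toward zero to a multiple of $\epsilon/2$. This preserves $|y|^2\le2r$ and changes $\sigma\cdot y$ by at most $\epsilon s/2$. There are at most $(5/\epsilon)^d\le e^J$ rounded vectors. By Eq. (9), the probability that some ordinary action helps $J$ or more of the targets is at most
$$e^J(ne^{-r})^J\le e^{-J}.$$

By Fact 1, $L$ has an exception with probability at most $n\exp(-k^{3/4}/4)$. By Fact 2, the first $n$ calls return a hidden action with probability at most $nke^{-r}$. Each of these three probabilities is below $1/12$.

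Outside these three events, all targets are feasible. An algorithm that makes at most $n/J$ calls then obtains only ordinary actions, which together help fewer than $n$ targets. It therefore answers some target incorrectly.

Finally, $n/J\ge e^{r/4}$, which is $k^{\Omega(1/\epsilon)}$ in (b) and $k^{\Omega(\ln d/\epsilon)}$ in (c). Averaging over the $g_i$ and the targets yields a fixed instance with $\operatorname{Exc}(L)=0$ on which the conclusion holds with probability at least $3/4$. ∎
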